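\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Necessary and Sufficient Conditions for Convergence of\\ Optimal Attitude Estimation using Uncertainty Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deterministic attitude estimator that minimizes the trace of an uncertainty ellipsoid at every step is analyzed. The known sufficient condition for its convergence requires full state measurements whose errors decrease geometrically. Here it is replaced by a necessary and sufficient condition. For any schedule of direction and angular velocity measurements, and with all linearization errors included in the ellipsoid, the filter is shown to converge locally if and only if the linearized motion is uniformly detectable. Its exponential rate cannot be improved by any guaranteed estimator. Under uniform observability the convergence is superlinear. For linear time-varying systems, global estimates are obtained. Examples show that the superlinear exponent is sharp in this class, and that neither of the two nondegeneracy conditions used there with detectability can be dropped.
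\end{abstract}

\section{Introduction}

Spacecraft, underwater vehicles and mobile robots often need a guaranteed bound on the attitude error as well as a point estimate. Sanyal, Lee, Leok and McClamroch \cite{SLLM} obtain such a bound by propagating an uncertainty ellipsoid, intersecting it with the measurements, and selecting an enclosing ellipsoid of least trace. Their Theorem 3.1 gives a sufficient condition for the trace to contract. It assumes that the whole state is measured, and it neglects linearization errors. As we show in Section \ref{sec:comp}, its condition can hold at every step only if the sensor error bounds themselves tend to zero geometrically. In this paper we determine when the filter converges. The results have the following features: (1) the measurements may be partial and their errors may persist, (2) the ellipsoids contain the state of the nonlinear system, (3) uniform detectability is both necessary and sufficient for local convergence, and the rate is optimal among all guaranteed estimators, and (4) nothing is assumed about the weights or the matrices that the filter generates.

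Ellipsoidal state bounding goes back to Schweppe \cite{Sch}. The minimum trace formulas used here are from \cite{MN,DWP}. The estimator of \cite{SLLM} was extended to attitude-only and single direction measurements in \cite{LSLM,LLMS}, and minimum trace filtering on manifolds remains in use \cite{Zhu}. The limiting behavior of ellipsoids propagated without measurements is studied in \cite{Naz}. The closest stability results with measurements concern other filters. In \cite{BBD,BA}, input-to-state stability of the error is obtained by choosing the measurement weight through a criterion designed for that purpose, in place of the trace. Detectability conditions for zonotopic filters and for the exact set-membership filter appear in \cite{Com,CWZ}. We are not aware of an earlier proof that the trace minimizing filter is stable under detectability or observability, even for linear time-invariant systems with partial measurements.

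The difficulty lies in the weight selected by the minimization. It may vanish, so that a measurement is ignored, or it may be large, so that the unmeasured directions are inflated. Bounds for the Riccati equation therefore do not apply, and we will see that the filter can diverge on a stable system. Our proof uses the optimality condition for the weight instead. The treatment of linearization errors as additional ellipsoids is due to Scholte and Campbell \cite{SC}. The passage from the true to the estimated trajectory is in the spirit of the analysis of the extended Kalman filter in \cite{SG}.

Section 2 formulates the estimation problem. Section 3 describes the filter, proves the convergence theorems, and examines their sharpness. Section 4 contains concluding remarks. The optimality condition is derived in the Appendix.

\section{Attitude estimation from partial observations}

\subsection{State bounding estimation}

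We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a positive semidefinite matrix $P$ and a matrix $B$, let
\[
\E(\hat x,P)=\{\hat x+P^{1/2}u:|u|\le1\},\qquad s(P)=\sqrt{\tr P},\qquad |B|_P=\sqrt{\tr(BPB^T)}.
\]
We call $s(P)$ the size of the ellipsoid. It bounds the distance from the center to any point of the ellipsoid. The minimum trace rule for a vector sum \cite{MN,DWP} is
\[
P\boxplus Q=\big(s(P)+s(Q)\big)\Big(\frac{P}{s(P)}+\frac{Q}{s(Q)}\Big),
\]
where a term $0/0$ is omitted. The Cauchy--Schwarz inequality for the support functions gives $\E(0,P)+\E(0,Q)\subset\E(0,P\boxplus Q)$. Also $s(P\boxplus Q)=s(P)+s(Q)$. The difference $(P\boxplus Q)-P$ is positive semidefinite with trace $2s(P)s(Q)+s(Q)^2$. Hence
\begin{equation}\label{eq:sum}
|B|^2_{P\boxplus Q}\le |B|_P^2+2\|B\|^2s(P\boxplus Q)\,s(Q).
\end{equation}

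\subsection{Attitude estimation problem formulation}

\subsubsection{Equations of motion}

The state is $z=(C,\omega)\in\SO\times\R^3$, where $C$ is the attitude and $\omega$ is the body angular velocity. Let $J$ be the inertia matrix, $J_d=\frac12(\tr J)I-J$, and $S(x)y=x\times y$. Let $M(C)$ be the moment due to a smooth potential. One step of the Lie group variational integrator \cite{LML} with step size $h$ is
\begin{equation}\label{eq:lgvi}
\begin{gathered}
hS\big(J\omega+\tfrac h2M(C)\big)=FJ_d-J_dF^T,\qquad C'=CF,\\
J\omega'=F^T\big(J\omega+\tfrac h2M(C)\big)+\tfrac h2M(C'),
\end{gathered}
\end{equation}
where $F\in\SO$ is the solution near the identity. The index $k$ counts measurement instants, and $f_k$ denotes the $l$ integration steps from instant $k-1$ to instant $k$.

\subsubsection{Uncertainty ellipsoid}

For $x=(\zeta,\delta\omega)\in\R^6$, put $z\oplus x=(C\exp S(\zeta),\omega+\delta\omega)$. Let $z'\ominus z$ be a shortest $x$ with $z'=z\oplus x$. Its norm is a distance on $\SO\times\R^3$. The uncertainty ellipsoid centered at $\hat z$ is $\E(\hat z,P)=\{\hat z\oplus x:x\in\E(0,P)\}$.

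\subsubsection{Uncertainty model}

The motion and the measurements satisfy
\[
z_k=f_k(z_{k-1})\oplus w_k,\qquad y_k=g_k(z_k)+v_k\in\R^p,
\]
with $w_k\in\E(0,Q_k)$ and $v_k\in\E(0,R_k)$. Here $Q_k\succeq0$ and $R_k\succ0$ are known. The undisturbed model of \cite{SLLM} has $Q_k=0$. The noise level is $\eps_k=\max\{s(Q_k),s(R_k)\}$.

We assume that the motion stays in a compact set $\K$. On a fixed neighborhood of $\K$, the maps $f_k$ and $g_k$ are assumed to be $C^2$, with bounds independent of $k$. For \eqref{eq:lgvi} this holds when $h$ is small. Let $A_k(z)$ and $H_k(z)$ be the derivatives at $x=0$ of $f_k(z\oplus x)\ominus f_k(z)$ and $g_k(z\oplus x)$. By Taylor's theorem there are constants $a\ge1$ and $\kappa,r>0$ such that, for $z$ within distance $r$ of $\K$ and $|x|,|w|\le r$,
\begin{align}
\big|(f_k(z\oplus x)\oplus w)\ominus f_k(z)-A_k(z)x-w\big|&\le\kappa(|x|+|w|)^2,\label{eq:T1}\\
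|g_k(z\oplus x)-g_k(z)-H_k(z)x|&\le\kappa|x|^2,\label{eq:T2}\\
|(z\oplus x)\ominus(z\oplus w)-(x-w)|&\le\kappa(|x|+|w|)^2.\label{eq:T3}
\end{align}
We choose them so that, in addition, $A_k(\cdot)$ and $H_k(\cdot)$ have norm at most $a$ and change by at most $\kappa|x|$ between $z$ and $z\oplus x$. These constants are available to the filter.

We also treat the \emph{linear model}. There $z\in\R^n$, the operation $\oplus$ is addition, $f_k(z)=A_kz$, $g_k(z)=H_kz$, and $\|A_k\|,\|H_k\|\le a$. No compact set is needed, and $\kappa=0$.

Two nondegeneracy conditions will be used, each with a constant $c>0$.
\begin{itemize}
\item[(H)] For all $k$ and all $z$ as above, the nonzero singular values of $H_k(z)$ are at least $c$.
\item[(Q)] For all $k$, $Q_k\succeq c^2\eps_k^2I$.
\end{itemize}
Condition (Q) can always be arranged by enlarging $Q_k$. Condition (H) is automatic for the usual attitude sensors. Suppose that at each instant we measure any subset, possibly empty, of a finite list of directions $C^Te^i$ and rates $(n^j)^T\omega$, where $|e^i|=1$. Unused components of $g_k$ are set to zero. Then
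\[
H_k^TH_k=\diag\Big(C^T\sum_i\big(I-e^i(e^i)^T\big)C,\ \sum_jn^j(n^j)^T\Big),
\]
with sums over the active sensors. The spectrum does not depend on the state, and there are finitely many subsets, so (H) holds.

\subsubsection{Detectability and observability}

Let $A_k=A_k(z_{k-1})$ and $H_k=H_k(z_k)$ be the linearization along the actual motion. Put $\Phi(j,k)=A_j\cdots A_{k+1}$ and $\Phi(k,k)=I$. We define $\lambda_*$ as the infimum of all $\lambda>0$ for which there are $N$ and $\Gamma$ with
\begin{equation}\label{eq:D}
|\Phi(k+N,k)x|^2\le\lambda^{2N}|x|^2+\Gamma^2\sum_{j=k+1}^{k+N}|H_j\Phi(j,k)x|^2\quad\text{for all }k,x.
\end{equation}
The motion is \emph{uniformly detectable} if $\lambda_*<1$. This is a quantitative form of the notion in \cite{AM}, and it is ordinary detectability for constant matrices. The motion is \emph{uniformly observable in $N$ steps} if, for some $\Gamma$,
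\begin{equation}\label{eq:O}
|x|^2\le\Gamma^2\sum_{j=k+1}^{k+N}|H_j\Phi(j,k+1)x|^2\quad\text{for all }k,x.
\end{equation}

\section{Attitude Estimation with Partial Measurements}

Each cycle of the estimator has a flow update, a measurement update and a filtering stage. It starts from $\E(\hat z_{k-1},P_{k-1})$. We write
\[
s_k=s(P_k),\qquad \sigma_k=s_{k-1}+\eps_k,\qquad \rho_k=36a^2\kappa\,\sigma_k^2 .
\]
A ball of radius $\rho_k$ will cover each linearization error. In the linear model $\rho_k=0$.

\subsection{Flow update}

\textit{Center:} The predicted state is $\hat z_k^f=f_k(\hat z_{k-1})$.

\textit{Uncertainty matrix:} With $\hat A_k=A_k(\hat z_{k-1})$ and $\hat Q_k=Q_k\boxplus\rho_k^2I$, set
\begin{equation}\label{eq:flow}
P_k^f=(\hat A_kP_{k-1}\hat A_k^T)\boxplus\hat Q_k .
\end{equation}

\subsection{Measurement update}

\textit{Center:} The innovation is $\nu_k=y_k-g_k(\hat z_k^f)$.

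\textit{Uncertainty matrix:} With $\hat H_k=H_k(\hat z_k^f)$ and $\hat R_k=R_k\boxplus\rho_k^2I$, the measurement restricts the deviation $x$ from $\hat z^f_k$ by $\nu_k-\hat H_kx\in\E(0,\hat R_k)$.

\subsection{Filtering procedure}

Suppose that $P^f\succeq0$, $H$, $R\succ0$ and $\nu$ are given, and that
\[
\mathcal F=\{x\in\E(0,P^f):\nu-Hx\in\E(0,R)\}
\]
is nonempty. For a weight $q\ge0$, define
\begin{equation}\label{eq:pencil}
\begin{gathered}
L=qP^fH^T(R+qHP^fH^T)^{-1},\qquad
\beta(q)=1+q-q\,\nu^T(R+qHP^fH^T)^{-1}\nu,\\
\hat x(q)=L\nu,\qquad P(q)=\beta(q)(I-LH)P^f .
\end{gathered}
\end{equation}
The output $(\hat x,P^+)$ is $(\hat x(q),P(q))$ at any minimizer of $\tr P(q)$. If there is no minimizer, it is the limit as $q\to\infty$. By Lemma \ref{lem:opt}, the output is well defined, $\mathcal F\subset\E(\hat x,P^+)$, and $s(P^+)\le s(P^f)$. For $H=I$ this is the filtering rule of \cite{SLLM}, whose weight is our $1/q$.

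We apply this rule to $(P_k^f,\hat H_k,\hat R_k,\nu_k)$, call the output $(\hat x_k,P_k^+)$, and set
\begin{equation}\label{eq:new}
\hat z_k=\hat z_k^f\oplus\hat x_k,\qquad P_k=P_k^+\boxplus\rho_k^2I .
\end{equation}
In the linear model this is the classical minimum trace filter, without modification. For the rigid body, put $\ell=\sqrt{\max\{6,p\}}$ and $\sigma_*=\min\{r/(4a),\,1/(36a^2\kappa\ell)\}$.

\begin{proposition}\label{prop:step}
Suppose that $z_{k-1}\in\E(\hat z_{k-1},P_{k-1})$ and $\sigma_k\le\sigma_*$. Then the cycle is well defined. The ellipsoid $\E(\hat z_k,P_k)$ contains $z_k$, and every other state compatible with the previous ellipsoid, the noise bounds and $y_k$. Moreover,
\[
s(P_k^f)\le2a\sigma_k,\qquad s_k\le3a\sigma_k,\qquad
\|\hat A_k-A_k\|,\ \|\hat H_k-H_k\|\le2a\kappa\sigma_k .
\]
\end{proposition}

\begin{proof}
Since $\ell\rho_k\le\sigma_k$, the two size bounds follow from \eqref{eq:flow} and \eqref{eq:new}. The point $\hat z_{k-1}$ is within $s_{k-1}\le r$ of $\K$. By \eqref{eq:T1}, the vector $x^f=z_k\ominus\hat z_k^f$ lies in $\E(0,P_k^f)$. Thus $|x^f|\le2a\sigma_k$, and $\hat z_k^f$ is also within $r$ of $\K$. This gives the bounds on $\hat A_k$ and $\hat H_k$.

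The remainder in \eqref{eq:T2} is at most $4a^2\kappa\sigma_k^2\le\rho_k$. Hence $x^f\in\mathcal F\subset\E(\hat x_k,P_k^+)$, and $|\hat x_k|\le4a\sigma_k\le r$. By \eqref{eq:T3}, $z_k\ominus\hat z_k$ differs from $x^f-\hat x_k$ by at most $\kappa(6a\sigma_k)^2=\rho_k$. Therefore $z_k\in\E(\hat z_k,P_k)$. The set $\K$ was used only to locate $\hat z_{k-1}$ and $\hat z_k^f$, so the same inclusions hold for any other compatible state.
\end{proof}

\subsection{Convergence of Filter}

We study the contraction of the size over blocks of $N$ measurements. Let
\[
\bar\eps_k=\max_{k<j\le k+N}\eps_j,\qquad \theta=2^{1-N}.
\]
Throughout, the initial ellipsoid contains the initial state. The letter $K$ denotes a constant that may change from line to line. The constants $K$ and $\delta$ below depend only on the chosen rate, on the constants in \eqref{eq:D} or \eqref{eq:O}, and on $a,c,\kappa,r,p$. They do not otherwise depend on the motion, the data or the noise level.

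\begin{theorem}[Linear model]\label{thm:lin}
The following hold for every initial size and every noise level.
\begin{itemize}
\item[(a)] Assume (H), (Q) and $\lambda_*<\lambda<1$. Then there are $N$ and $K$ such that
\begin{equation}\label{eq:contr}
s_{k+N}\le\lambda^Ns_k+K\bar\eps_k\quad\text{for all }k.
\end{equation}
\item[(b)] Assume uniform observability in $N$ steps. Then, without (H) or (Q),
\begin{equation}\label{eq:super}
s_{k+N}\le K(s_k+\bar\eps_k)^{1-\theta}\,\bar\eps_k^{\,\theta}\quad\text{for all }k.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We measure $P_j$ with a matrix $B_j$ that is transported backward through the block, starting from $B_N=I$. The optimality of $q$ will control the growth of $|B_j|_{P_j}$ in each cycle. Shift the index so that $k=0$. For later use, we allow the more general recursion
\[
P_j^f=(A_jP_{j-1}A_j^T)\boxplus Q_j,\qquad P_j=P_j^+\boxplus T_j,\qquad 1\le j\le N,
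\]
where $Q_j$, $R_j$ and $T_j$ have size at most $\eps_j\le\eps$. The inequality \eqref{eq:D} or \eqref{eq:O} will be used only on this block. Since $s(P_j^+)\le s(P_j^f)\le as_{j-1}+\eps$, all sizes in the block are at most
\[
\Sigma=a^N(s_0+2N\eps).
\]

\textit{Backward weights.} Given matrices $G_1,\dots,G_N$, define
\[
B_j=\Phi(N,j)-\sum_{i=j+1}^NG_iH_i\Phi(i,j),\qquad \bar B_j=B_j-G_jH_j .
\]
Then $B_N=I$ and $B_{j-1}=\bar B_jA_j$.

In case (a), take $\lambda_0<\lambda$, $N$ and $\Gamma$ satisfying \eqref{eq:D}. The linear map
\[
\big(\lambda_0^Nx,\ \Gamma H_1\Phi(1,0)x,\dots,\Gamma H_N\Phi(N,0)x\big)\mapsto\Phi(N,0)x
\]
is well defined and has norm at most one. Extend it by zero on the orthogonal complement of its domain. Its blocks give matrices $G_j$ with $\|G_j\|\le\Gamma$ and $\|B_0\|\le\lambda_0^N$.

In case (b), \eqref{eq:O} shows that the map $(H_j\Phi(j,1)x)_{j=1}^N\mapsto\Phi(N,1)x$ is well defined with norm at most $a^{N-1}\Gamma$. Its blocks give matrices $G_j$ with $\bar B_1=0$.

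In both cases $G_j$, $B_j$ and $\bar B_j$ have norm at most $b=a^N+N\Gamma a^{2N+1}$. From \eqref{eq:sum},
\begin{equation}\label{eq:two}
|\bar B_j|^2_{P_j^f}\le|B_{j-1}|^2_{P_{j-1}}+2b^2\Sigma\eps,\qquad
|B_j|^2_{P_j}\le|B_j|^2_{P_j^+}+2b^2\Sigma\eps .
\end{equation}

\textit{Case (a).} Suppose that $Q_j\ne0$ and $Q_j/s(Q_j)\succeq\pi_jI$ with $\pi_j>0$. The definition of $\boxplus$ gives $P_j^f\succeq\pi_js(P_j^f)I$. The matrix $Y=H_j^TR_j^{-1}H_j$ dominates $\eps_j^{-2}H_j^TH_j$ and has the same kernel. By (H), its nonzero eigenvalues are at least $c^2/\eps_j^2$. The nonzero eigenvalues of $P_j^fY$ are those of $Y^{1/2}P_j^fY^{1/2}$. This last matrix dominates $\pi_js(P_j^f)Y$ and has the same kernel as $Y$. Thus \eqref{eq:gap} of Lemma \ref{lem:opt} applies with $\mu=c^2\pi_js(P_j^f)/\eps_j^2$, and gives
\[
|B_j|^2_{P_j^+}\le|\bar B_j|^2_{P_j^f}+\frac{2b^2}{c}\,s(P_j^f)^{3/2}\eps_j\pi_j^{-1/2}.
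\]
Combining this with \eqref{eq:two} and summing over $j$, we obtain
\begin{equation}\label{eq:W1}
s_N^2\le\lambda_0^{2N}s_0^2+4Nb^2\Sigma\eps+\frac{2b^2}{c}\sum_{j=1}^Ns(P_j^f)^{3/2}\eps_j\pi_j^{-1/2}.
\end{equation}
Under (Q) we may take $\pi_j=c^2\eps_j$. The last two terms then total at most $K(s_0+\eps)^{3/2}\eps^{1/2}$. By Young's inequality, this is at most $(\lambda^{2N}-\lambda_0^{2N})s_0^2+K\eps^2$. Taking square roots proves \eqref{eq:contr}.

\textit{Case (b).} Put $\eta=\eps/\Sigma\le1$ and $e_j=|\bar B_j|_{P_j^f}/(b\Sigma)$, so that $e_1=0$. Inequality \eqref{eq:key} of Lemma \ref{lem:opt} gives $|B_j|^2_{P_j^+}\le b^2\Sigma^2(e_j+\eta)$. Together with \eqref{eq:two}, this yields
\[
e_{j+1}^2\le e_j+5\eta .
\]
By induction, $e_j\le3\eta^{2^{1-j}}$. At the last step, \eqref{eq:key} with $B=I$ gives $s(P_N^+)\le b\Sigma e_N+b\eps$. Hence
\begin{equation}\label{eq:W2}
s_N\le b\Sigma e_N+(b+1)\eps\le5b\,\Sigma^{1-\theta}\eps^\theta ,
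\end{equation}
which proves \eqref{eq:super}.
\end{proof}

Iterating \eqref{eq:contr} gives the input-to-state estimate
\[
s_k\le K\Big(\lambda^ks_0+\sum_{j=1}^k\lambda^{k-j}\eps_j\Big).
\]
It bounds both the reported uncertainty and the actual error. For constant $A$, $H$, $Q\succ0$ and $R\succ0$, conditions (H) and (Q) are automatic. In that case the ellipsoids stay bounded for all admissible data if and only if $(A,H)$ is detectable. Indeed, an unobservable mode of modulus at least one can be driven to infinity by small disturbances without affecting the data.

In case (b), let $\eps_k\le\eps$ and $u_i=1+s_{iN}/\eps$. Then $u_{i+1}\le(K+1)u_i^{1-\theta}$, so that $u_i\le(K+1)^{1/\theta}u_0^{(1-\theta)^i}$. The size therefore reaches $O(\eps)$ after $O(\log\log(s_0/\eps))$ measurements.

We turn to the nonlinear problem. Here (Q) is not needed for convergence, so the undisturbed rigid body is included.

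\begin{theorem}[Rigid body]\label{thm:rigid}
In each case below there is $\delta>0$ with the following property. If $s_0\le\delta$ and $\eps_k\le\delta$ for all $k$, then the filter is defined for all time, $z_k\in\E(\hat z_k,P_k)$ for all $k$, and the stated estimate holds for all $k$.
\begin{itemize}
\item[(a)] Assume (H) and $\lambda_*<\lambda<1$. Then, for some $N$ and $K$,
\begin{equation}\label{eq:contrN}
s_{k+N}\le\lambda^Ns_k+K\bar\eps_k^{\,2/3}.
\end{equation}
If (Q) also holds, the exponent $2/3$ can be replaced by $1$.
\item[(b)] Assume uniform observability in $N$ steps. Then, without (H) or (Q),
\begin{equation}\label{eq:superN}
s_{k+N}\le K(s_k+\bar\eps_k)^{1-\theta}\big(\bar\eps_k+(s_k+\bar\eps_k)^2\big)^\theta .
\end{equation}
Also, \eqref{eq:contr} holds for any prescribed $\lambda\in(0,1)$, with $\delta$ and $K$ depending on $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
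We first prove the estimates for one block that starts from a small ellipsoid. We then show that the ellipsoids remain small.

Suppose that $z_k\in\E(\hat z_k,P_k)$ and $\sigma:=s_k+\bar\eps_k\le\delta_1$, where $\delta_1\le1$ and $(4a)^N\delta_1\le\sigma_*$. Proposition \ref{prop:step} applies successively throughout the block, and
\[
s_j+\bar\eps_k\le(4a)^{j-k}\sigma,\qquad k\le j\le k+N .
\]
The matrices $\hat A_j,\hat H_j$ differ from $A_j,H_j$ by at most $K\sigma$. The quadratic forms in \eqref{eq:D} and \eqref{eq:O} therefore change by at most $K\sigma|x|^2$ when the hatted matrices are used. In case (a), take $\lambda_0<\lambda_1<\lambda$ such that \eqref{eq:D} holds with $\lambda_0$. For small $\delta_1$, the hatted matrices satisfy \eqref{eq:D} on this block with $\lambda_1$. In case (b), they satisfy \eqref{eq:O} on this block with $2\Gamma$.

The uncertainty matrices obey the general recursion in the preceding proof, with data $\hat A_j,\hat H_j,\hat Q_j,\hat R_j$ and $T_j=\rho_j^2I$. The corresponding noise bounds are
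\[
\hat\eps_j=\eps_j+\ell\rho_j\le\bar\eps_k+K\sigma^2,
\]
and $\Sigma\le K\sigma$. In case (b), \eqref{eq:W2} is now \eqref{eq:superN}. By Young's inequality, the right side of \eqref{eq:superN} is at most $\frac12\lambda^N\sigma+K(\bar\eps_k+\sigma^2)$. This gives \eqref{eq:contr} for small $\delta_1$.

In case (a), observe that
\[
\frac{\hat Q_j}{s(\hat Q_j)}=\frac{Q_j}{s(Q_j)}+\frac{\rho_j}{\sqrt6}I .
\]
We may thus use \eqref{eq:W1} with $\pi_j=\rho_j/\sqrt6$, which is a constant multiple of $\sigma_j^2$. Since $s(P_j^f)\le2a\sigma_j$, each term of the sum in \eqref{eq:W1} is at most $K\sigma_j^{1/2}\hat\eps_j$. Consequently
\[
s_{k+N}^2\le\lambda_1^{2N}s_k^2+K\sigma^{1/2}(\bar\eps_k+\sigma^2).
\]
For any $\iota>0$ we have $\sigma^{1/2}\bar\eps_k\le\iota\sigma^2+K_\iota\bar\eps_k^{\,4/3}$. We also have $\sigma^{5/2}\le\delta_1^{1/2}\sigma^2$ and $\sigma^2\le2s_k^2+2\bar\eps_k^{\,2}$. Small choices of $\iota$ and $\delta_1$ give \eqref{eq:contrN}.

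Under (Q) we may take $\pi_j=c^2\eps_j+\rho_j/\sqrt6\ge\hat\eps_j/K$. Then
\[
s_{k+N}^2\le\lambda_1^{2N}s_k^2+K\sigma^{3/2}(\bar\eps_k+\sigma^2)^{1/2},
\]
and the same argument gives \eqref{eq:contr}.

In every case we now have \eqref{eq:contrN} for a block with $\sigma\le\delta_1$. Put
\[
\Delta=\max\{\delta,\ K\delta^{2/3}/(1-\lambda^N)\},
\]
and choose $\delta$ so that $(4a)^N(\Delta+\delta)\le\delta_1$. By induction, the filter is defined, contains the state, and satisfies $s_{iN}\le\Delta$ for all $i$. At intermediate instants $s_k+\delta\le(4a)^N(\Delta+\delta)\le\delta_1$. The block estimates therefore apply at every $k$.
\end{proof}

The radius $\delta$ does not shrink with the noise level. If the whole state is measured, the first measurement ellipsoid can serve as the initial ellipsoid, and no prior knowledge of the attitude is needed.

The next theorem shows that the conditions above are necessary, even for estimators with unlimited memory. By a \emph{guaranteed estimator} we mean any rule that takes an initial ellipsoid of size $s_k$ at an instant $k$, together with the noise bounds and the data. At instant $k+N$ it must return a ball of some radius $s_{k+N}$ containing all compatible states. Our filter is such a rule.

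\begin{theorem}[Necessity]\label{thm:nec}
Consider an undisturbed motion $z_k$ of either model, with data $y_j=g_j(z_j)$. Let the noise bounds be $R_j=\eps^2I/p$ and any prescribed $Q_j$ of size at most $\eps$. Suppose that a guaranteed estimator satisfies one of the following estimates, with fixed constants, for all $k$, all ellipsoids centered at $z_k$ of size at most $\delta$, and all $0<\eps\le\delta$.
\begin{itemize}
\item[(a)] If it satisfies \eqref{eq:contr} or \eqref{eq:contrN}, then $\lambda_*\le\lambda$.
\item[(b)] If it satisfies \eqref{eq:super} or \eqref{eq:superN} with some exponent $\theta\in(0,1]$, and the matrices $A_k^{-1}$ exist and are uniformly bounded, then the motion is uniformly observable in $N$ steps.
\end{itemize}
\end{theorem}

\begin{proof}
We construct two motions that the data cannot distinguish. Fix a unit vector $x$, and put
\[
m=\Big(\sum_{j=k+1}^{k+N}|H_j\Phi(j,k)x|^2\Big)^{1/2}.
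\]
This number is bounded uniformly in $k$ and $x$. For small $t>0$, start the estimator from $P_k=t^2xx^T$. Let $z_j^\pm$ be the undisturbed motions starting at $z_k\oplus(\pm tx)$. Repeated use of \eqref{eq:T1} and \eqref{eq:T2} gives, uniformly in $k$ and $x$,
\[
z_j^\pm\ominus z_j=\pm t\,\Phi(j,k)x+O(t^2),\qquad
g_j(z_j^\pm)-y_j=\pm t\,H_j\Phi(j,k)x+O(t^2)
\]
for $k<j\le k+N$. Both motions are compatible with the data if $\eps=\sqrt p\,(tm+K_0t^2)$, for a suitable constant $K_0>0$. The returned ball contains both endpoints. By \eqref{eq:T3},
\begin{equation}\label{eq:low}
|\Phi(k+N,k)x|\le s_{k+N}/t+Kt .
\end{equation}

For (a), it suffices to treat \eqref{eq:contrN}, since $\eps\le1$ for small $t$. We have
\[
\eps^{2/3}/t\le K(t^{-1/3}m^{2/3}+t^{1/3})\le K(t^{-2/3}m+2t^{1/3}).
\]
Given $\lambda'>\lambda$, choose $\lambda''\in(\lambda,\lambda')$ and fix $t$ small enough. Then \eqref{eq:low} gives $|\Phi(k+N,k)x|\le(\lambda'')^N+Km$. Squaring and applying Young's inequality, we obtain \eqref{eq:D} with $\lambda'$. Hence $\lambda_*\le\lambda$.

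For (b), let $t\to0$ in \eqref{eq:low}. This gives $|\Phi(k+N,k)x|\le K(1+m)^{1-\theta}m^\theta$. The left side is bounded away from zero, and therefore so is $m$. Replacing $x$ by $A_{k+1}^{-1}x$ and using homogeneity gives \eqref{eq:O}.
\end{proof}

The integrator \eqref{eq:lgvi} is symplectic \cite{LML}. It therefore preserves the product of Haar and Lebesgue measure, so $|\det A_k|=1$ and $\|A_k^{-1}\|\le a^5$. We conclude that, along an undisturbed motion and for any schedule of direction and rate measurements, \emph{the filter contracts in the sense of \eqref{eq:contrN} if and only if the motion is uniformly detectable}. The infimum of its contraction rates is $\lambda_*$, and no guaranteed estimator has a smaller rate. Likewise, a superlinear estimate holds if and only if the motion is uniformly observable.

\subsection{Comparison and application}\label{sec:comp}

In \cite{SLLM} one has $H=I$, $R=P^m$ and $Q=0$, and linearization errors are neglected. Let $q_s=1/q$, and let $\mu_{\min}$ be the least eigenvalue of $(P^m)^{-1}P^f$. The condition in \cite[Theorem 3.1]{SLLM} is
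\[
\|A^f\|_F^2<\frac{c_0(q_s+\mu_{\min})}{6\chi(1+q_s)},
\]
where $0<c_0<1$, and $\chi\ge6$ depends on the condition number of $P^m$. Since $|\det A^f|=1$, we have $\|A^f\|_F^2\ge6$. The condition forces $\mu_{\min}>1$, and then $\|A^f\|_F^2<c_0\mu_{\min}/36$. On the other hand, \eqref{eq:key} with $B=G=I$ gives $\tr P_k\le\tr P_k^m$. Thus
\[
\tr P_k\le\tr P_k^m\le\frac{\|A^f\|_F^2}{\mu_{\min}}\tr P_{k-1}<\frac{c_0}{36}\tr P_{k-1}.
\]
This recovers the conclusion of that theorem. It also shows that its hypothesis makes $\tr P_k^m$ decrease by a factor of at least $36$ per measurement. In our terms this setting is the case $N=1$ of uniform observability, for which no smallness condition on $A^f$ is needed.

Theorem \ref{thm:rigid} applies with much less information.

\begin{proposition}
Fix the inertia, the potential, $l$ and $\K$. Suppose that no angular velocity is measured, and that $g_k(z)=C^Te_k$, where $e_k$ alternates between two non-collinear unit vectors. For all sufficiently small $h$, every motion in $\K$ with $|w_k|\le h$ is uniformly observable in four steps, with a common constant $\Gamma$.
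\end{proposition}

\begin{proof}
Write $F=\exp S(\phi)$ in \eqref{eq:lgvi}, and use $S(\phi)J_d+J_dS(\phi)=S(J\phi)$. The implicit function theorem gives $\phi=h\omega+O(h^2)$ and $\omega'=\omega+O(h)$, in the $C^1$ norm on compact sets. In the coordinates $(\zeta,\eta)=(\zeta,h\,\delta\omega)$,
\[
A_k=\begin{bmatrix}I&lI\\0&I\end{bmatrix}+O(h),\qquad H_k=\begin{bmatrix}S(C_k^Te_k)&0\end{bmatrix}.
\]
The attitude changes by $O(h)$ over four measurements. Up to terms of order $h$, the outputs in \eqref{eq:O} are therefore $d_i\times(\zeta+il\eta)$ for $i=0,1,2,3$, where $d_i=C_{k+1}^Te_{k+1+i}$. Here $d_0=d_2$ and $d_1=d_3$ are non-collinear. If all four outputs vanish, then $\eta$ is parallel to both directions, so $\eta=0$. The same then holds for $\zeta$. The limiting Gramian is thus positive definite, and its spectrum does not depend on $C_{k+1}$. It remains uniformly positive definite for small $h$. Returning to the original coordinates changes only $\Gamma$.
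\end{proof}

\subsection{Sharpness of the conditions}

The examples below are linear and have zero innovations. They rest on one explicit update. Let $P^f=\diag(p_1,p_2)\succ0$, and let the measurement be the strip $|x_1|\le\varrho$. With $\mu=p_1/\varrho^2$,
\[
P(q)=(1+q)\diag\Big(\frac{p_1}{1+q\mu},\ p_2\Big).
\]
If $p_1\ge\varrho\,s(P^f)$, the trace is strictly convex in $q$, and it is least at $1+q\mu=\sqrt{p_1(\mu-1)/p_2}$. Substitution gives
\begin{equation}\label{eq:plane}
P^+=(\varrho+\alpha)\diag(\varrho,\alpha),\qquad \alpha=\sqrt{p_2(1-\varrho^2/p_1)} .
\end{equation}

\textit{Condition (H) cannot be dropped from Theorem \ref{thm:lin}(a).} Let
\[
A=\begin{bmatrix}0&8/3\\1/3&0\end{bmatrix},\quad \Pi=\diag\big(2,\tfrac18\big),\quad P_0=\diag\big(\tfrac54,\tfrac5{16}\big),\quad \gamma=\sqrt{10/9}.
\]
Then $A^2=\frac89I$, so the system is stable and $\lambda_*<1$ for any sensor. Also $AP_0A^T=\gamma^2\Pi$. By \eqref{eq:plane}, the prediction $\varrho^2\Pi$ and the strip $|x_1|\le\varrho$ produce $P^+=\varrho^2P_0$. Take $Q_k=\Pi$, $R_k=1$ and $H_k=[\varrho_k^{-1}\ \ 0]$, where $\varrho_0=1$ and $\varrho_k=\gamma\varrho_{k-1}+1$. Condition (Q) holds. By induction, $P_k^f=\varrho_k^2\Pi$ and $P_k=\varrho_k^2P_0$. The ellipsoids grow exponentially.

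\textit{Condition (Q) cannot be dropped from Theorem \ref{thm:lin}(a).} With $Q_k=0$ and $\varrho_k=\gamma^k$, the same computation gives $P_k=\gamma^{2k}P_0$. Now consider the stable time-invariant system in $\R^4$ with
\[
\mathcal A=\diag(A,A/\gamma),\qquad \mathcal H=[0\ \ 0\ \ 1\ \ 0],\qquad R=1,\qquad Q=0 .
\]
It satisfies (H). Put $V_k=[I\ \ \gamma^{-k}I]^T$, and start from the degenerate matrix $V_0P_0V_0^T$. We have $\mathcal AV_{k-1}=V_kA$, $\mathcal HV_k=[\gamma^{-k}\ \ 0]$ and $V_k^TV_k=(1+\gamma^{-2k})I$. The trace to be minimized is thus a constant multiple of the planar one. The filter returns $\gamma^{2k}V_kP_0V_k^T$, which is unbounded.

\textit{The exponent $\theta=2^{1-N}$ in \eqref{eq:super} is sharp.} For $N=1$ this is clear. For $N\ge2$, take $A=P_0=I_2$, $Q=0$, $R=\eps^2$, and the $N$-periodic sensor
\[
H_1=[0\ \ 1],\qquad H_j=[2^{j-1}\eps\ \ 0]\quad(1<j<N),\qquad H_N=[1\ \ 0].
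\]
For small $\eps$, \eqref{eq:O} holds with $a=\Gamma=1$. We claim that for $1\le j<N$, as $\eps\to0$, the first diagonal entry of $P_j$ tends to $4^{1-j}$ and the second is of exact order $\eps^{2^{1-j}}$. For $j=1$ this is \eqref{eq:plane} with the coordinates exchanged. Each later step is \eqref{eq:plane} with $\varrho=2^{1-j}$, $p_1\to4\varrho^2$ and $p_2\to0$. Such a step replaces $p_2$ by a quantity of exact order $\sqrt{p_2}$, which proves the claim. Step $N$ cannot decrease the second entry. Hence $s_N\ge\eps^{2^{1-N}}/K$.

\textit{The $\log\log$ settling time is sharp.} Let $A$ exchange the two coordinates, and take $H=[1\ \ 0]$, $R=1$ and $Q=0$. If $P_k=s_k\diag(1,s_k-1)$ with $s_k>2$, then \eqref{eq:plane} gives a matrix of the same form with
\[
s_{k+1}=1+\sqrt{s_k-(s_k-1)^{-1}}>\max\{2,\sqrt{s_k}\}.
\]
Thus $s_k\ge s_0^{2^{-k}}$, although the system is observable in two steps.

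\section{Conclusion}

The convergence of the trace minimizing ellipsoidal attitude estimator has been characterized. Uniform detectability is equivalent to local exponential convergence down to a level set by the noise, and the rate is the best available to a guaranteed estimator. Uniform observability is equivalent to superlinear convergence. These statements allow partial measurements, persistent noise and linearization errors. The estimates are global for linear systems and local for the rigid body. They assume that the scalar minimization is performed exactly. The constants have not been optimized, and we do not know whether the exponent $2/3$ in \eqref{eq:contrN} can be improved when only detectability and (H) are assumed.

\appendix
\section{The trace minimizing weight}

The inequalities \eqref{eq:kkt} below are analogous to the conditions for A-optimality in experimental design \cite{Kie}. We derive them directly, since here the factor $\beta$ depends on the data.

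\begin{lemma}\label{lem:opt}
Suppose that $\mathcal F\ne\emptyset$. The output $(\hat x,P^+)$ of the filtering rule \eqref{eq:pencil} is well defined, $\mathcal F\subset\E(\hat x,P^+)$, and $s(P^+)\le s(P^f)$. For all matrices $B$ and $G$ of compatible dimensions,
\begin{equation}\label{eq:key}
|B|^2_{P^+}\le\|B\|\,s(P^+)\big(|B-GH|_{P^f}+|G|_R\big).
\end{equation}
If all nonzero eigenvalues of $P^fH^TR^{-1}H$ are at least $\mu>0$, then also
\begin{equation}\label{eq:gap}
|B|^2_{P^+}\le|B-GH|^2_{P^f}+2\|B\|^2s(P^f)^2\mu^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The case $P^f=0$ is trivial. Otherwise write $P^f=UU^T$, where $U$ has linearly independent columns $u_i$ and $U^TH^TR^{-1}HU=\diag(\mu_i)$. The nonzero $\mu_i$ are the nonzero eigenvalues of $P^fH^TR^{-1}H$. Put $\psi(\xi)=|R^{-1/2}(\nu-HU\xi)|^2$. Completing the square gives
\begin{equation}\label{eq:square}
1-|\xi|^2+q\big(1-\psi(\xi)\big)=\beta(q)-\sum_i(1+q\mu_i)(\xi_i-\hat\xi_i)^2,
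\end{equation}
where $U\hat\xi=\hat x(q)$. The matrix inversion lemma gives
\[
P(q)=\sum_it_iu_iu_i^T,\qquad t_i=\frac{\beta(q)}{1+q\mu_i}.
\]
Each point of $\mathcal F$ is $U\xi$ with $|\xi|\le1$ and $\psi(\xi)\le1$, so the left side of \eqref{eq:square} is nonnegative there. Hence $0\le\beta(q)\le1+q$ and $\mathcal F\subset\E(\hat x(q),P(q))$.

By \eqref{eq:square}, $\beta(q)$ is the maximum over $\xi$ of the left side, attained at $\hat\xi$. Differentiating in $q$, we find
\[
\beta'=1-\psi(\hat\xi)\le1,\qquad \beta-q\beta'=1-|\hat\xi|^2\le1 .
\]
Let $\tau(q)=\tr P(q)=\sum_it_i|u_i|^2$. The identities $\beta t_i'=\beta't_i-\mu_it_i^2$ and $(1+q\mu_i)t_i^2=\beta t_i$ give
\begin{equation}\label{eq:ident}
\sum_i\mu_it_i^2|u_i|^2=\beta'\tau-\beta\tau',\qquad
\sum_it_i^2|u_i|^2=(\beta-q\beta')\tau+q\beta\tau' .
\end{equation}
At a minimizer $q\ge0$ we have $\tau'\ge0$ and $q\tau'=0$. Therefore, with $\tau=\tr P^+$,
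\begin{equation}\label{eq:kkt}
\sum_i\mu_it_i^2|u_i|^2\le\tau,\qquad \sum_it_i^2|u_i|^2\le\tau .
\end{equation}

Suppose that there is no minimizer. The rational function $\tau$ then tends to its infimum as $q\to\infty$, with $\tau'<0$ and $\tau'=O(q^{-2})$ for large $q$. The functions $t_i(q)$ and $\hat x(q)$ are rational and bounded, so they converge, and the inclusion of $\mathcal F$ passes to the limit. Since $\beta\tau'\to0$ and $q\beta\tau'\le0$, \eqref{eq:ident} again gives \eqref{eq:kkt}. In both cases $\tr P^+\le\tau(0)=\tr P^f$.

Let $D=\diag(t_i)$, so that $P^+=UDU^T$. The inequalities \eqref{eq:kkt} say that $R^{-1/2}HUDU^T$ and $DU^T$ have Frobenius norm at most $s(P^+)$. Now
\[
|B|^2_{P^+}=\tr\big[(B-GH)U\cdot DU^TB^T\big]+\tr\big[GR^{1/2}\cdot R^{-1/2}HUDU^TB^T\big].
\]
The Cauchy--Schwarz inequality applied to each term proves \eqref{eq:key}.

For \eqref{eq:gap}, let $Z=\{i:\mu_i=0\}$. For $i\in Z$ we have $Hu_i=0$, and the $t_i$ have a common value $t_0$. If $Z$ is empty, put $t_0=0$. Define
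\[
\alpha=\sum_{i\in Z}|u_i|^2,\qquad \varsigma=\sum_{i\notin Z}t_i|u_i|^2,
\]
so that $\tau=t_0\alpha+\varsigma$. The Cauchy--Schwarz inequality and the first part of \eqref{eq:kkt} give
\[
\varsigma\le\Big(\sum_{i\notin Z}\frac{|u_i|^2}{\mu_i}\Big)^{1/2}\tau^{1/2}\le s(P^f)^2\mu^{-1/2}.
\]
The second part gives $t_0^2\alpha\le t_0\alpha+\varsigma$, and hence $\max\{t_0-1,0\}\,\alpha\le\varsigma$. Since $Bu_i=(B-GH)u_i$ for $i\in Z$,
\[
|B|^2_{P^+}=\sum_it_i|Bu_i|^2\le\sum_{i\in Z}|(B-GH)u_i|^2+2\|B\|^2\varsigma .
\]
This implies \eqref{eq:gap}.
\end{proof}

\end{document}
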